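# Efficient estimation of principal generalized causal effects when principal scores may vanish

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal generalized causal effects, such as the probabilistic index among always-survivors, compare pairs of units within a principal stratum. Chen and Li (2026) estimate them efficiently under principal ignorability. They assume either parametric models with a positivity condition on the principal scores, or nuisance estimators that converge faster than $n^{-1/4}$. We work in Hölder classes and dispense with both the positivity condition and the rate requirement. Let $\alpha$, $\beta$ and $\gamma$ be the smoothness of the propensity score, the principal scores and the pairwise outcome mean in $d$ covariates. We construct a weighted U-statistic that is efficient whenever $\alpha+\beta>d/2$, $\alpha+\gamma>d/2$ and $\beta+2\gamma>d$. Its weights use no outcome data and serve all bounded contrasts with this smoothness. Root-$n$ estimation is impossible if any of the three inequalities is strictly reversed. More generally, the minimax exponent is $\min\{1/2,(\alpha+\beta)/d,(\alpha+\gamma)/d,(\beta+\gamma)/(\beta+d)\}$.

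## 1 Introduction

Treatment effects on ordinal, skewed or composite outcomes are often summarized by comparing a treated unit with an independent control unit. For a contrast function $h$, the summary is $\mathbb E[h\{Y_1(1),Y_2(0)\}]$ (Mao, 2018). When a binary event $D$, such as survival or treatment uptake, intervenes, the comparison can be made within a principal stratum $S=\{D(1),D(0)\}$ (Frangakis and Rubin, 2002). This gives the *principal generalized causal effect* (PGCE) of Chen and Li (2026),
$$\tau_h^s=\mathbb E[h\{Y_1(1),Y_2(0)\}\mid S_1=S_2=s].$$

Building on Ding and Lu (2017) and Jiang et al. (2022), Chen and Li derive the efficient influence function (EIF) of the PGCE and give two estimators that attain it. Their Theorem 2 uses parametric working models. It requires $\mathbb P(D=1\mid Z=1,X)$ and $\mathbb P(D=0\mid Z=0,X)$ to be bounded away from zero. Their Theorem 3 is nonparametric. It requires an $L_2$ error of $o_{\mathbb P}(n^{-1/4})$ for every nuisance function, including the pairwise outcome mean.

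An investigator controls the assignment probabilities in an experiment, but has no such control over the principal scores. Some patients have almost no chance of survival under either arm, and some participants are ineligible for treatment. At such covariate values few relevant outcomes, or none, are observed. The positivity condition then fails, and the rate condition cannot be guaranteed. Yet monotonicity keeps the PGCE identified and its EIF bounded. We ask when the efficiency bound can still be attained.

For missing-data means, higher-order influence functions replace the $n^{-1/4}$ requirement by the condition that two smoothness indices sum to more than $d/2$ (Robins et al., 2008, 2009; Liu et al., 2017). Zhang et al. (2026) extend this approach to general treatment models. The missing-data theory relies on a smooth inverse probability weight and on a design density bounded away from zero. Neither is available when principal scores vanish. The closest analogue we know is estimation with a density that may vanish, where the resolution $n^{-1/(\beta+d)}$ appears for smoothness $\beta\le2$ (Patschkowski and Rohde, 2016; Han et al., 2020). Higher smoothness brings a further difficulty, because a nonnegative function need not be correspondingly flat near its zeros (Ray and Schmidt-Hieber, 2017).

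This article makes three contributions. First, we obtain the conclusion of Chen and Li's Theorem 3 uniformly over Hölder classes, with no pointwise lower bound on any principal score. With a common smoothness index, their rate condition needs the index to exceed $d/2$, even under positivity. We need it to exceed only $d/3$. Second, one set of outcome-free weights achieves this for all bounded contrasts with a smooth pairwise mean, and no pairwise regression is fitted. Third, we determine the minimax exponent at every smoothness level, which shows that $d/3$ cannot be lowered.

The exponents $(\alpha+\beta)/d$ and $(\alpha+\gamma)/d$ are the familiar bias exponents for missing-data means. Lower bounds caused by a rough covariate density have recently been proved for related problems (Aronow and Lopatto, 2026; Hou and Li, 2026), and we claim no novelty for these two terms. To our knowledge, the exponent $(\beta+\gamma)/(\beta+d)$ and its attainment are new.

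## 2 Notation, estimands and assumptions

### 2.1 Principal generalized causal effects

We observe $n$ independent copies of $(X,Z,D,Y)$. The covariate $X\in[0,1]^d$ has density $f$, the assignment $Z$ and intermediate variable $D$ are binary, and $Y$ is Euclidean. An undefined outcome is given an arbitrary fixed value. Put
$$\pi_z(x)=\mathbb P(Z=z\mid X=x),\qquad p_z(x)=\mathbb P(D=1\mid Z=z,X=x).$$

Fix a measurable contrast with $|h|\le1$ and a stratum $s=s_1s_0\in\{10,00,11\}$. Under monotonicity its principal score $e$ is $p_1-p_0$, $1-p_1$ or $p_0$, respectively. We write $e=a+a_1p_1+a_0p_0$ and $\bar e=\mathbb Ee(X)$. Let
$$I_z=\mathbb 1(Z=z,D=s_z),\qquad q_z(x)=\mathbb P(D=s_z\mid Z=z,X=x),$$
and let $F_z(dy\mid x)$ be the law of $Y$ given $X=x$ and $I_z=1$. Define
$$\mu(x,x')=\iint h(y,y')F_1(dy\mid x)F_0(dy'\mid x'),\qquad G_z(dx,dy)=e(x)f(x)\,dx\,F_z(dy\mid x).$$
Under treatment ignorability, monotonicity and pairwise mean principal ignorability, Chen and Li identify the PGCE as
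$$\tau=\bar e^{-2}\iint h\,dG_1\,dG_0. \tag{1}$$
All our results concern the observed-data functional (1). Every observed law with $p_0\le p_1$ is compatible with the causal assumptions: draw $S$ from the principal scores, and then $Y(z)$ from the observed outcome law at $\{X,z,D(z)\}$.

Monotonicity gives $0\le e\le q_z$, so $r_z=e/q_z$ lies in $[0,1]$, with $0/0=0$. For a bounded variable $U$ with $\mathbb E(U\mid X,I_z=1)=m(X)$, set
$$\psi=e(X)+\sum_{t=0}^1a_t\frac{\mathbb 1(Z=t)}{\pi_t(X)}\{D-p_t(X)\},\qquad
\chi_z(U)=\frac{I_zr_z(X)}{\pi_z(X)}\{U-m(X)\}+\psi\,m(X).$$
Let $\nu_1(y)=\int h(y,\cdot)\,dG_0$ and $\nu_0(y)=\int h(\cdot,y)\,dG_1$. In this notation the EIF of Chen and Li is
$$\varphi=\bar e^{-2}\big[\chi_1\{\nu_1(Y)\}+\chi_0\{\nu_0(Y)\}-2\tau\bar e\,\psi\big], \tag{2}$$
and $\mathbb E\varphi^2$ is the nonparametric efficiency bound.

### 2.2 Model assumptions

Let $\|g\|_t$ denote the Hölder norm of order $t$ on $[0,1]^d$, based on derivatives up to order $\lceil t\rceil-1$. Fix $\alpha,\beta,\gamma,L,\varepsilon>0$. The model $\mathcal P$ consists of the laws with $p_0\le p_1$ that satisfy two assumptions.

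**Assumption 1** (*Design and stratum size*). $\varepsilon\le f\le1/\varepsilon$, $\ \varepsilon\le\pi_1\le1-\varepsilon$, and $\bar e\ge\varepsilon$.

**Assumption 2** (*Smoothness*). $\|\pi_1\|_\alpha$, $\|p_0\|_\beta$ and $\|p_1\|_\beta$ are at most $L$. For some versions of $F_0$ and $F_1$, both $\|\mu(\cdot,x)\|_\gamma$ and $\|\mu(x,\cdot)\|_\gamma$ are at most $L$ for every $x$.

Only the overall size of the stratum is bounded below. The functions $e$, $q_0$ and $q_1$ may be arbitrarily small, or zero, on sets of positive probability. No smoothness is imposed on $f$.

**Example 1** (*Truncation by death*). For always-survivors, $r_1=p_0/p_1$. The survival probabilities $p_0=x_1^2/2$ and $p_1=(x_1^2+x_2^2)/2$ are polynomials, but $r_1$ is discontinuous at the origin. More generally, where $p_1$ is of order $\delta^\beta$, the ratio can move between zero and one on every cube of side $\delta$.

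## 3 Weighted U-statistics

### 3.1 Sample splitting and tuning

Write $\ell=\log n$ and $n_0=\lfloor n/\ell\rfloor$. Split the sample into two halves of size $\lfloor n/2\rfloor$. Divide each half into four training folds of size $n_0$ and an evaluation fold, whose empirical mean is denoted by $\mathbb E'$. The use of separate folds for separate nuisance functions follows Newey and Robins (2018).

If $\gamma>d/2$, the construction is run with $\gamma=d/2$. Let $\delta=2^{-J}$ and $\delta_0\le\delta$ be the largest powers of $1/2$ satisfying
$$n_0\delta^{d+\beta}\le\ell^3,\qquad n_0\delta_0^d\le\ell^3.$$
Put
$$\lambda=\delta^\beta,\qquad\eta=\ell^2/n_0,\qquad\kappa=\ell^5,\qquad R=\lceil\max(\alpha,\beta,\gamma)\rceil.$$
A *cell* is a dyadic cube of side $\delta$. Let $\mathcal V$ be the space of cellwise polynomials of degree at most $R$. Let $\mathcal V_0$ be the space of piecewise polynomials of degree at most $2R$ on the dyadic cubes of side $\delta_0$. Products of two elements of $\mathcal V$ lie in $\mathcal V_0$. Polynomials on a cube are written in coordinates rescaled to $[0,1]^d$.

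We describe the construction for one half and one value of $z$, and drop $z$ from $I_z,q_z,r_z,\chi_z$.

### 3.2 Estimating the principal score ratio

Let $q'(x)=\mathbb P(D=s_z\mid Z=1-z,X=x)$. Three cases occur:

- (i) $e=q-q'$, when $s=10$.
- (ii) $e=q'$, when $(s,z)$ is $(11,1)$ or $(00,0)$.
- (iii) $e=q$, otherwise.

In the first two cases $q'\le q$.

We shall linearize $e/q$ around a pilot estimate. The pilot must not underestimate the denominator, so we use the upper envelope of a likelihood confidence set.

*Fold 1.* For a cell $Q$, let $\mathcal F_Q$ consist of the polynomials $v$ of degree at most $R$ with coefficients in $\lambda\mathbb Z$ and $\lambda\le v\le2$ on $Q$. Define
$$\mathcal L_Q(v)=\sum_i\mathbb 1(X_i\in Q,Z_i=z)\{\mathbb 1(D_i=s_z)\log v(X_i)-v(X_i)\},$$
$$\tilde q(x)=\max\Big\{v(x):v\in\mathcal F_Q,\ \mathcal L_Q(v)\ge\max_{\mathcal F_Q}\mathcal L_Q-C_0\ell^3\Big\},\qquad x\in Q.$$
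Here $C_0$ is a sufficiently large constant depending only on the model constants. Define $\tilde q'$ in the same way from arm $1-z$. With $\tilde t=\min(\tilde q'/\tilde q,1)$, let $\tilde r$ equal $1-\tilde t$, $\tilde t$ or $1$ in cases (i), (ii) and (iii), respectively.

*Folds 2 and 3.* For $t\in\{0,1\}$, a response $V$ and an $L_2(dx)$-orthonormal basis $\Psi$, make one pass through a fold with the recursion
$$c_0=0,\qquad c_i=c_{i-1}+\eta\,\Psi(X_i)\{V_i-\mathbb 1(Z_i=t)\Psi(X_i)^\top c_{i-1}\}, \tag{3}$$
and return $\Psi^\top c_{n_0}$.

- On fold 2, use a basis of $\mathcal V$ and $V=\mathbb 1(Z=t)D$. This gives $\hat p_t$, and hence plug-in estimates $\hat e$ and $\hat q$.
- On fold 3, use a basis of $\mathcal V_0$ and $V=1$. This gives an estimate $\hat\omega_t$ of $1/\pi_t$.

Recursion (3) is the least-mean-squares algorithm. We use it because its expectation converges geometrically to the population projection (see Bach and Moulines, 2013). It plays the role of the Gram matrix expansion in Liu et al. (2017). Now set
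$$\hat r=\tilde r+\frac{\hat e-\tilde r\hat q}{\tilde q},\qquad
\hat\psi=\hat e(X)+\sum_ta_t\mathbb 1(Z=t)\hat\omega_t(X)\{D-\hat p_t(X)\}.$$

### 3.3 The estimator

*Fold 4.* Cells with few outcomes must borrow information from coarser scales. For every dyadic cube of side $2^{-j}$, $0\le j\le J$, take the monomials of degree at most $R$ on that cube, extend them by zero, and multiply them by $2^{-(J-j)(d/2-\gamma)}$. Stack all these functions in a vector $\Phi$. On a cell $Q$, let $w=\lambda/\sup_Q\tilde q\le1$. For a response $U$, define $\hat m=\Phi^\top\hat c$, where
$$\hat c=\arg\min_c\ \sum_iI_iw(X_i)\{U_i-\Phi(X_i)^\top c\}^2+\kappa|c|^2. \tag{4}$$

On the evaluation fold, compute
$$\hat G_z(U)=\mathbb E'\big[I\hat\omega_z(X)\hat r(X)\{U-\hat m(X)\}+\hat\psi\,\hat m(X)\big]. \tag{5}$$
This is linear in the responses, so $\hat G_z(U)=\sum_iW_{zi}U_i$. The weights $W_{zi}$ depend only on the values of $(X,Z,D)$ in the half containing unit $i$. Our estimator is
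$$\hat\tau=\frac{\hat N(h)}{\hat N(1)},\qquad\hat N(h)=\frac12\sum_{(i,j)}W_{1i}W_{0j}\,h(Y_i,Y_j), \tag{6}$$
where the sum is over ordered pairs from different halves. We set $\hat\tau=0$ if the denominator vanishes.

## 4 Efficiency and minimax rates

### 4.1 Efficiency without positivity of the principal scores

Define
$$\rho=\min\Big\{\frac{\alpha+\beta}d,\ \frac{\alpha+\gamma}d,\ \frac{\beta+\gamma}{\beta+d}\Big\},$$
and let $\mathbb E_n$ be the full-sample mean.

**Theorem 1** (*Nonparametric efficiency*). There is a constant $C$ such that, for each stratum and uniformly over $\mathcal P$,
$$\hat\tau-\tau=\mathbb E_n\varphi+O_{\mathbb P}\big\{n^{-\rho}(\log n)^C+(n\log n)^{-1/2}\big\}.$$
In particular, suppose that
$$\alpha+\beta>d/2,\qquad\alpha+\gamma>d/2,\qquad\beta+2\gamma>d. \tag{7}$$
Then $\hat\tau$ is uniformly asymptotically linear with influence function (2), and $n^{1/2}(\hat\tau-\tau)$ converges in distribution to $N(0,\mathbb E\varphi^2)$.

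The optimal $L_2$ rate for a regression function of smoothness $t$ is $n^{-t/(2t+d)}$ (Stone, 1982). The rate condition in Theorem 3 of Chen and Li can therefore hold uniformly over Hölder classes only if $\alpha,\beta,\gamma>d/2$, even under positivity. That region lies strictly inside (7). Condition (7) also allows any one nuisance function to be arbitrarily rough if the other two are smooth enough. Since the weights do not depend on $h$, the delta method extends the result to win ratios whose denominator is bounded away from zero.

**Remark 1** (*Confidence intervals*). Compute (6) on each of a fixed number of equal groups. Under (7), the group estimates are independent and asymptotically normal, and their average still has influence function $\varphi$. If $\mathbb E\varphi^2>0$, the Student interval based on them therefore has asymptotically nominal coverage, as in Ibragimov and Müller (2010).

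### 4.2 Sharpness

**Theorem 2** (*Lower bounds*). Suppose that $h$ is not a function of just one of its arguments, that $\varepsilon$ is sufficiently small, and that $L$ is sufficiently large. The following hold for each stratum.

(a) For every $t>\min(\rho,1/2)$,
$$\liminf_{n\to\infty}\ \inf_{\hat T}\ \sup_{\mathbb P\in\mathcal P}\mathbb P(|\hat T-\tau|\ge n^{-t})\ge\tfrac12,$$
where the infimum is over all estimators.

(b) The same inequality holds with $n^{-t}$ replaced by $c(\log n)^{-4}n^{-(\beta+\gamma)/(\beta+d)}$, for some $c>0$. It holds even if $f=1$, $\pi_1=1/2$, and a suitable one of $p_0,p_1$ is known.

Together, Theorems 1 and 2 show that the minimax exponent is $\min(\rho,1/2)$.

Part (b) isolates the cost of vanishing scores. For always-survivors its submodel is a weighted missing-data problem with inverse probability weight $2p_0/p_1$. If $p_1$ were bounded below, this weight would have smoothness $\beta$, and $\beta+\gamma>d/2$ would suffice for root-$n$ estimation (Liu et al., 2017). At $\beta=\gamma=0.3d$, for example, removing positivity destroys the root-$n$ rate, even in a randomized trial with a bounded EIF.

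## 5 Discussion

Efficient inference on PGCEs does not need principal scores bounded away from zero. Without that bound, the principal scores and the outcome mean must satisfy $\beta+2\gamma>d$, up to the boundary case. Smoothness of the outcome mean thus counts twice as much as smoothness of the scores.

Several questions remain. We do not decide whether efficiency is possible at $\rho=1/2$, and the bounds match in the exponent only. The estimator uses the model constants, and its tuning was chosen for the proofs; we have not studied its finite-sample behavior. Finally, our results concern bounded contrasts and Hölder classes. The theorem of Chen and Li also covers other settings in which learners meeting its conditions are available.

## Appendix A: Auxiliary results

In Appendices A and B, $n$ is large. Constants in $\lesssim$, and probabilities tending to one, are uniform over $\mathcal P$. Unmarked integrals are Lebesgue integrals, and $|Q|$ denotes volume.

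We may assume $\gamma\le d/2$. Indeed, at $\gamma=d/2$ both exponents involving $\gamma$ already exceed $1/2$, so the corresponding errors are absorbed by $(n\ell)^{-1/2}$. We freely use Taylor approximation, equivalence of norms on polynomials of fixed degree, and the relation $n_0\lambda\delta^d\asymp\ell^3$.

**Lemma 1** (*Envelopes*). With probability tending to one, for $g\in\{q,q'\}$ and every cell $Q$,
$$\max(g,\lambda)\le\tilde g\le2,\qquad\int_Q\frac{(\tilde g-g)^2}{\tilde g}\lesssim\lambda|Q|,\qquad\sup_Q\tilde g\lesssim\lambda+\frac1{|Q|}\int_Qg.$$
Moreover, $\int_Q(e-\tilde rq)^2/\tilde q\lesssim\lambda|Q|$.

*Proof.* Rounding a Taylor polynomial and adding a multiple of $\lambda$ gives $v^*\in\mathcal F_Q$ with $g\le v^*\le g+C\lambda$. Also $|\mathcal F_Q|\le n^C$.

We use the square-root likelihood argument, as in Wong and Shen (1995). Consider an observation at $x\in Q$ in the relevant arm. Its factor in $\exp[\{\mathcal L_Q(v)-\mathcal L_Q(v^*)\}/2]$ has conditional mean
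$$\big\{1+g(\sqrt{v/v^*}-1)\big\}\exp\{-(v-v^*)/2\}\le\exp\big\{-\tfrac12(\sqrt v-\sqrt{v^*})^2+C\lambda\big\}.$$
Here we used $g(\sqrt{v/v^*}-1)\le\sqrt{vv^*}-v^*+C\lambda$. The right side is at most $1-c(\sqrt v-\sqrt{v^*})^2+C'\lambda$. Multiply over observations, apply Markov's inequality, and take a union bound. Outside an event of probability at most $n^C\exp(-\ell^3)$, for all $Q$ and $v$,
$$\mathcal L_Q(v)-\mathcal L_Q(v^*)\le-cn_0\int_Q(\sqrt v-\sqrt{v^*})^2+C_1\ell^3.$$
Take $C_0\ge C_1$. Then $v^*$ belongs to the confidence set $\mathcal C$ defining $\tilde g$, which proves the first claim. Every $v\in\mathcal C$ also satisfies
$$\int_Q(\sqrt v-\sqrt{v^*})^2\lesssim\lambda|Q|. \tag{8}$$
Thus $\int_Qv\lesssim\int_Qg+\lambda|Q|$, and norm equivalence gives the third claim.

Choose $v_1,\dots,v_k\in\mathcal C$ so that the $v_j-v^*$ form a basis of the span of $\mathcal C-v^*$ with maximal absolute determinant. This is a barycentric spanner (Awerbuch and Kleinberg, 2008), and $k$ is bounded. By Cramer's rule, every element of $\mathcal C-v^*$ has coordinates in $[-1,1]$. Hence
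$$0\le\tilde g-v^*\le\sum_j|v_j-v^*|.$$
Since $\tilde g\ge\max(v_j,v^*,\lambda)$, we have $(v_j-v^*)^2/\tilde g\le4(\sqrt{v_j}-\sqrt{v^*})^2$ and $(v^*-g)^2/\tilde g\lesssim\lambda$. The second claim now follows from (8).

The last claim is trivial in case (iii). Otherwise, put $u=\min(\tilde q,\tilde q')\ge q'$. Then
$$|e-\tilde rq|=|q'-\tilde tq|\le(u-q')+(\tilde q-q),\qquad\frac{(u-q')^2}{\tilde q}\le\frac{(u-q')^2}{u}\le\frac{(\tilde q'-q')^2}{\tilde q'},$$
and the second claim applies. ∎

On the event of Lemma 1, define $\sigma=q/\tilde q$ and $\|v\|_w^2=\int wq\pi_zfv^2$. Then $\sigma\le1$ and $\lambda\sigma\le q\le2\sigma$.

**Lemma 2** (*Sparse and dense cells*). On this event the following hold.

(a) $\lambda\int\sigma v^2\lesssim\|v\|_w^2$ for all $v\in\mathcal V$.

(b) Suppose that $|H|\lesssim q$, and that $|\int_QHv|\lesssim\lambda|Q|\sup_Q|v|$ for all cells $Q$ and all $v\in\mathcal V$. Then $(\int Hv)^2\lesssim\lambda\|v\|_w^2$ for all $v\in\mathcal V$.

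*Proof.* If $\int_Qq\le\lambda|Q|$, Lemma 1 gives $w\gtrsim1$ on $Q$. Hence $\int_Qqv^2\lesssim\|v\mathbb 1_Q\|_w^2$.

Otherwise $q/\sup_Q\tilde q$ is at most one and has average at least some $c>0$ on $Q$. It therefore exceeds $c/2$ on a set of relative measure at least $c/2$. For polynomials of degree at most $R$ with supremum norm one, the relative measure of $\{|v|\le u\}$ tends to zero uniformly as $u\downarrow0$. This follows from compactness, because a nonzero polynomial vanishes only on a null set. Consequently $\lambda|Q|\sup_Qv^2\lesssim\|v\mathbb 1_Q\|_w^2$.

Part (a) follows by using $\lambda\sigma\le q$ on cells of the first kind and $\sigma\le1$ on the others. For (b), both kinds of cell satisfy
$$\Big|\int_QHv\Big|\lesssim(\lambda|Q|)^{1/2}\|v\mathbb 1_Q\|_w.$$
Sum over cells and apply the Cauchy–Schwarz inequality. ∎

**Lemma 3** (*One-pass estimates*). Let $\theta_t=\pi_t\mathbb E\hat\omega_t-1$.

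(a) Uniformly in $x$,
$$|\mathbb E\hat p_t-p_t|\lesssim\lambda,\qquad|\theta_t|\lesssim\delta_0^\alpha,\qquad\operatorname{var}\hat p_t\lesssim\lambda/\ell,\qquad\operatorname{var}\hat\omega_t\lesssim1/\ell.$$

(b) For fixed $H$, both $\int H\hat p_t$ and $\int H\hat\omega_t$ have variance $\lesssim\eta\int H^2$.

(c) For $v\in\mathcal V_0$, $\ |\int\theta_tfv|\le n^{-1}\int|v|$.

*Proof.* Let $u\in\{\delta,\delta_0\}$ be the side length used in (3), so that $|\Psi(x)|^2\lesssim u^{-d}$. The matrix $\Omega=\int\pi_tf\Psi\Psi^\top$ has eigenvalues in $[\varepsilon^2,1/\varepsilon]$. It is block diagonal in a basis adapted to the cubes, and the output of (3) does not depend on the choice of orthonormal basis.

Let $g^\dagger=\Psi^\top c^\dagger$ be the $L_2(\pi_tf)$ projection of the target, which is $p_t$ or $1/\pi_t$. This projection is bounded in supremum norm, by norm equivalence on each cube. Its error is therefore $O(\lambda)$ or $O(\delta_0^\alpha)$, respectively.

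Taking expectations in (3) gives
$$\mathbb Ec_i=\{\mathrm{Id}-(\mathrm{Id}-\eta\Omega)^i\}c^\dagger.$$
Working block by block, $\Psi^\top\mathbb Ec_i$ is uniformly bounded. At $i=n_0$ it is within $C\exp(-\varepsilon^2\ell^2)$ of $g^\dagger$. This proves the bias bounds. It also proves (c), because for the target $1/\pi_t$ we have $\int(\pi_tg^\dagger-1)fv=0$ on $\mathcal V_0$.

Let $\Sigma_i=\operatorname{cov}(c_i)$. We have $\mathbb E\{\Psi(x)^\top c_{i-1}\}^2\lesssim1+u^{-d}\|\Sigma_{i-1}\|$. The law of total covariance thus gives
$$\|\Sigma_i\|\le(1-\varepsilon^2\eta)\|\Sigma_{i-1}\|+C\eta^2\big(1+u^{-d}\|\Sigma_{i-1}\|\big).$$
Since $\eta u^{-d}\lesssim1/\ell$, induction yields $\|\Sigma_i\|\lesssim\eta$. Bessel's inequality gives (b). The pointwise variances are $O(\eta u^{-d})$, which completes (a). ∎

**Lemma 4** (*Outcome regression*). There is an event $\mathcal E$, of probability tending to one, that is determined by fold 1 and the values of $(X,Z,D)$ in fold 4. On $\mathcal E$, the conclusions of Lemma 1 hold, as do the following statements, with expectations conditional on those data.

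Suppose $|U|\le1$ and $\|m\|_\gamma\le1$. Write $\hat m=\bar m+\xi$, where $\bar m$ is the fit (4) to the responses $m(X_i)$.

(a) Some $m^*\in\mathcal V$ satisfies $\|m-m^*\|_\infty\lesssim\delta^\gamma$ and $\|\bar m-m^*\|_w^2\lesssim\ell^3\lambda\delta^{2\gamma}$. Also $\int\bar m^2\lesssim\ell$.

(b) $\mathbb E\xi(x)^2\lesssim\ell^{-4}$ for all $x$. For fixed $H$ as in Lemma 2(b), $\mathbb E(\int H\xi)^2\lesssim\lambda/n_0$.

*Proof.* Condition on fold 1, within the event of Lemma 1. Put
$$A=\sum_iI_iw(X_i)\Phi(X_i)\Phi(X_i)^\top+\kappa\,\mathrm{Id},$$
and note that $|\Phi(x)|^2\lesssim\ell$.

We use the matrix Bernstein inequality (Tropp, 2012). For independent centered symmetric $k\times k$ matrices $M_i$ with $\|M_i\|\le B$ and $\|\sum\mathbb EM_i^2\|\le V$, it states that
$$\mathbb P\Big\{\lambda_{\max}\Big(\sum M_i\Big)\ge u\Big\}\le k\exp\{-u^2/(2V+2Bu/3)\}.$$
After conjugation by $(\mathbb EA)^{-1/2}$, the centered summands of $A$ have $B,V\lesssim\ell/\kappa$, and $k\lesssim n$. Hence, with probability tending to one,
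$$c^\top Ac\ge\tfrac12\big\{n_0\|\Phi^\top c\|_w^2+\kappa|c|^2\big\}\quad\text{for all }c. \tag{9}$$
Since $wq\le\lambda$, Markov's inequality also gives $\sum_iI_iw(X_i)\le\ell n_0\lambda$ with probability tending to one. These events define $\mathcal E$.

Let $m^*$ be the cellwise Taylor approximation of $m$. Telescope it over the Taylor approximations at levels $0,\dots,J$. The increment at level $j$ is $O(2^{-j\gamma})$, so $m^*=\Phi^\top c^*$ with
$$|c^*|^2\lesssim\sum_{j\le J}2^{j(d-2\gamma)}2^{(J-j)(d-2\gamma)}\lesssim\ell\delta^{2\gamma-d}.$$
Let $\bar c$ minimize the noiseless version of (4). The objective is nonnegative and quadratic, so $(\bar c-c^*)^\top A(\bar c-c^*)$ is at most its value at $c^*$. That value is
$$\lesssim\ell n_0\lambda\delta^{2\gamma}+\kappa\ell\delta^{2\gamma-d}\lesssim\ell^3n_0\lambda\delta^{2\gamma}.$$
By (9), this gives the bound on $\|\bar m-m^*\|_w$, and also $|\bar c|^2\lesssim\ell\delta^{2\gamma-d}$. Summing $L_2$ norms over levels,
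$$\Big(\int\bar m^2\Big)^{1/2}\lesssim\delta^{d/2-\gamma}\sum_j2^{-j\gamma}|\bar c|\lesssim\ell^{1/2}.$$

Because $w\le1$ and $|U|\le1$, the coefficient vector of $\xi$ is centered with covariance at most $A^{-1}$. Thus $\mathbb E\xi(x)^2\le|\Phi(x)|^2/\kappa\lesssim\ell^{-4}$. Finally, by (9) and Lemma 2(b),
$$\mathbb E\Big(\int H\xi\Big)^2\le\sup_{c\ne0}\frac{(\int H\Phi^\top c)^2}{c^\top Ac}\lesssim\frac\lambda{n_0}.\qquad∎$$

## Appendix B: Proof of Theorem 1

Put $\epsilon_n=\ell^Cn^{-\rho}+(n\ell)^{-1/2}$, with $C$ sufficiently large.

**Proposition 1** (*Unit-level expansion*). Let $(X_i,Z_i,D_i,U_i)$ be independent and identically distributed, with $|U|\le1$ and $\|m\|_\gamma\le1$. Then
$$\mathbb E\big[\mathbb 1_{\mathcal E}\{\hat G_z(U)-\mathbb E'\chi(U)\}^2\big]\lesssim\epsilon_n^2.$$
If $m=0$, the bound improves to $(n\ell)^{-1}$.

*Proof.* Condition as in Lemma 4, on $\mathcal E$. Then $(\hat p_0,\hat p_1)$, $(\hat\omega_0,\hat\omega_1)$, $\hat m$ and the evaluation fold are independent. Put $\Gamma=m-\hat m$. Lemmas 2(a) and 4 give
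$$\mathbb E\int\sigma\Gamma^2\lesssim\ell^{-4},\qquad\mathbb E\int\hat m^2\lesssim\ell,\qquad\mathbb E\int q\hat m^2\lesssim1. \tag{10}$$

For each $t$ with $a_t\ne0$, one of the functions $p_t$ and $p_t-1$ is bounded in absolute value by $q$. This follows from $p_0\le p_1$ by inspecting the three strata. Call that function $p_t^\circ$. In particular, $p_t(1-p_t)\le q$ for these $t$, and $\mathbb E(\psi^2\mid X)\lesssim q$.

*Step 1: the ratio.* The definition of $\hat r$ gives $q\hat r-e=b+\sigma\zeta$, where
$$b=-(1-\sigma)(e-\tilde rq)+\sigma\{\mathbb E\hat e-e-\tilde r(\mathbb E\hat q-q)\},\qquad\zeta=\hat e-\mathbb E\hat e-\tilde r(\hat q-\mathbb E\hat q).$$
We have $|e-\tilde rq|\le q$ and $1-\sigma=(\tilde q-q)/\tilde q$. Lemma 1, the Cauchy–Schwarz inequality and Lemma 3(a) therefore give
$$|b|\lesssim q,\qquad\int_Q|b|\lesssim\lambda|Q|\quad\text{for every cell }Q. \tag{11}$$
Where $q>0$, we have $\sigma^2/q\le\sigma/\lambda$. Also $\mathbb E\zeta^2\lesssim\lambda/\ell$. Hence, pointwise,
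$$q\,\mathbb E(\hat r-r)^2\lesssim|b|+\sigma/\ell,\qquad q\,\mathbb E\hat r^2\lesssim\sigma. \tag{12}$$

*Step 2: the evaluation fold.* Let $\hat\chi$ be the summand in (5). Then
$$\hat\chi-\chi=I\hat\omega_z\hat r\,\Gamma+I(\hat\omega_z\hat r-r/\pi_z)(U-m)-\psi\Gamma+(\hat\psi-\psi)\hat m.$$
By (10)–(12) and Lemma 3(a), the first and third terms have mean square $O(\ell^{-4})$, and the second has mean square $O(1/\ell)$. For the fourth, write
$$\hat\psi-\psi=\sum_ta_t\big[\{1-\mathbb 1(Z=t)\hat\omega_t\}(\hat p_t-p_t)+\mathbb 1(Z=t)(\hat\omega_t-1/\pi_t)(D-p_t)\big].$$
Given $X$, this has mean square $O\{(\lambda+q)/\ell\}$. By (10), the fourth term has mean square $O(1/\ell)$. The evaluation average of $\hat\chi-\chi$ thus differs from its mean given the training folds by a term of mean square $O\{(n\ell)^{-1}\}$.

*Step 3: the conditional mean.* That mean equals
$$\int(\pi_z\hat\omega_zq\hat r-e)\Gamma f+\sum_ta_t\int(\pi_t\hat\omega_t-1)(p_t-\hat p_t)\hat mf.$$
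Replace each $\hat\omega_t$ by its expectation. By Lemma 3, (10) and (12), the change has mean square $\lesssim\eta(\ell^{-4}+\lambda)\lesssim(n\ell)^{-1}$. Define
$$H_1=(1+\theta_z)bf,\qquad H_2=\Big(\sum_ta_t\theta_tp_t^\circ-\theta_ze\Big)f.$$
What remains is exactly
$$\int(1+\theta_z)f\sigma\zeta\Gamma+\int H_1\Gamma+\int\theta_zfem+\int H_2\hat m+\sum_ta_t\int\theta_tf(p_t-p_t^\circ-\hat p_t)\hat m.$$
Call these terms $T_1,\dots,T_5$.

By Lemma 3(b) and (10), $\mathbb ET_1^2\lesssim\eta\ell^{-4}\lesssim(n\ell)^{-1}$.

By (11), $H_1$ satisfies the hypothesis of Lemma 2(b), and $\int|H_1|\lesssim\lambda$. Write $\Gamma=(m-m^*)+(m^*-\bar m)-\xi$. Lemma 4 then controls $T_2$ through
$$\Big|\int H_1(m-\bar m)\Big|\lesssim\ell^{3/2}\delta^{\beta+\gamma},\qquad\mathbb E\Big(\int H_1\xi\Big)^2\lesssim\lambda/n_0.$$

The function $em$ is uniformly within $C\delta_0^{\min(\beta,\gamma)}$ of an element of $\mathcal V_0$. Lemma 3(a,c) gives $|T_3|\lesssim\delta_0^{\alpha+\min(\beta,\gamma)}+n^{-1}$.

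Next approximate $e$ and $p_t^\circ$ by Taylor polynomials at scale $\delta_0$. The same lemma gives
$$\Big|\int H_2v\Big|\lesssim(\delta_0^{\alpha+\beta}+n^{-1})\int|v|\lesssim\lambda\int|v|,\qquad v\in\mathcal V.$$
Since $|H_2|\lesssim q$, this function also satisfies the hypothesis of Lemma 2(b). Hence $T_4$ is controlled by
$$\Big|\int H_2\bar m\Big|\lesssim\ell^{1/2}(\delta_0^{\alpha+\beta}+n^{-1}),\qquad\mathbb E\Big(\int H_2\xi\Big)^2\lesssim\lambda/n_0.$$

Finally, $(p_t-p_t^\circ-\hat p_t)\hat m\in\mathcal V_0$. Lemma 3(c) and (10) give $\mathbb ET_5^2\lesssim\ell/n^2$.

Now $\lambda/n_0\lesssim(n\ell)^{-1}$, $\ \delta\asymp(\ell^4/n)^{1/(\beta+d)}$ and $\delta_0\asymp(\ell^4/n)^{1/d}$. This proves the first assertion. If $m=0$, then $\bar m=0$, and the three deterministic bias terms vanish. ∎

**Proof of Theorem 1.** View $\hat G_z$ as the signed measure with mass $W_{zi}$ at $(X_i,Y_i)$, and put $\Delta_z=\hat G_z-G_z$.

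*The weights.* Let $W_{zi}^*=I_{zi}r_z(X_i)/\{n'\pi_z(X_i)\}$ on the evaluation fold, whose size is $n'$, and let $W_{zi}^*=0$ elsewhere. Apply Proposition 1 with independent uniform signs as responses, so that $m=0$. It gives
$$\mathbb E\Big\{\mathbb 1_{\mathcal E}\sum_i(W_{zi}-W_{zi}^*)^2\Big\}\lesssim(n\ell)^{-1}.$$
Thus $\sum_i|W_{zi}-W_{zi}^*|$ has mean square $O(1/\ell)$ on $\mathcal E$.

The weights $W_{zi}^*$ are nonnegative and sum to at most $1/\varepsilon$. For any measurable $u$ with $|u|\le1$, the sum $\sum_iW_{zi}^*u(X_i,Y_i)$ is unbiased for $G_z(u)$ with variance $O(1/n)$. Consequently
$$\mathbb E\big(\mathbb 1_{\mathcal E}\|\Delta_z\|_{\rm TV}^2\big)\lesssim1,\qquad\mathbb E\big\{\mathbb 1_{\mathcal E}\Delta_z(u)^2\big\}\lesssim1/\ell. \tag{13}$$

*The pairwise expansion.* Take $\hat G_1$ and $\hat G_0$ from different halves. Then
$$\iint h\,d\hat G_1d\hat G_0-\bar e^2\tau=\Delta_1(\nu_1)+\Delta_0(\nu_0)+\iint h\,d\Delta_1d\Delta_0. \tag{14}$$
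The regression of $\nu_1(Y)$ is $\int\mu(\cdot,x')e(x')f(x')\,dx'$, whose $\gamma$-norm is at most $L$. The same holds for $\nu_0$. Proposition 1 therefore expands the first two terms.

For the last term, put
$$h_2=\int h(\tilde y,y')F_1(d\tilde y\mid x)-\mu(x,x'),\qquad h_1=h-h_2,$$
regarded as functions of $(x,y)$ and $(x',y')$. Then $\int h_1F_1(dy\mid x)=\mu(x,x')$ and $\int h_2F_0(dy'\mid x')=0$.

Condition on the half that determines $\Delta_0$, and let $u(x,y)=\int h_1\,d\Delta_0$. Both $\|u\|_\infty$ and the $\gamma$-norm of its regression are $\lesssim\|\Delta_0\|_{\rm TV}$. Proposition 1, linearity and (13) give
$$\Delta_1(u)=\mathbb E'\chi_1(u)-G_1(u)+O_{\mathbb P}(\epsilon_n).$$
The leading term is conditionally centered, with variance $\lesssim n^{-1}\iint u^2F_1(dy\mid x)\,dx$. Applying (13) at each $(x,y)$ shows that this variance is $O_{\mathbb P}\{(n\ell)^{-1}\}$. Thus $h_1$ contributes $O_{\mathbb P}(\epsilon_n)$ to (14). The same argument, with the arms exchanged, handles $h_2$.

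*Conclusion.* Average (14) over the two assignments of halves. The evaluation folds omit a fraction $O(1/\ell)$ of the data. Replacing their average by $\mathbb E_n$ therefore costs $O_{\mathbb P}\{(n\ell)^{-1/2}\}$. We obtain
$$\hat N(h)=\mathbb E_n\big[\chi_1\{\nu_1(Y)\}+\chi_0\{\nu_0(Y)\}\big]-\bar e^2\tau+O_{\mathbb P}(\epsilon_n).$$
For the constant contrast this reads $\hat N(1)=2\bar e\,\mathbb E_n\psi-\bar e^2+O_{\mathbb P}(\epsilon_n)$. Hence
$$\hat N(h)-\tau\hat N(1)=\bar e^2\,\mathbb E_n\varphi+O_{\mathbb P}(\epsilon_n),\qquad\hat N(1)=\bar e^2+O_{\mathbb P}(n^{-1/2}+\epsilon_n).$$
Division proves the expansion. Condition (7) is equivalent to $\rho>1/2$, and $\varphi$ is bounded, so the central limit theorem completes the proof. ∎

## Appendix C: Proof of Theorem 2

We use priors with matching moments (Lepski et al., 1999). Matching moments against the function $1/x$ appears in Wu and Yang (2019). Zeng et al. (2024) use the moment method for treatment effects with discrete covariates.

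### C.1 Two indistinguishable priors

Let $\mathcal T\subset(0,1]$ be a nondegenerate compact interval. Let $E_K>0$ be the uniform distance on $\mathcal T$ from $1/x$ to the polynomials of degree at most $K$. By the Hahn–Banach and Riesz theorems, there are probability measures $\Lambda_\pm$ on $\mathcal T$ with equal moments up to order $K$ and
$$\int x^{-1}\,d(\Lambda_+-\Lambda_-)=2E_K.$$

For $\mathcal T=[K^{-2},1]$ and $K\ge2$, we have $E_K\ge1/27$. To see this, let $v$ be a best approximation. The polynomial $1-xv(x)$ is bounded by $E_K$ on $\mathcal T$ and equals one at zero. Chebyshev's extremal inequality gives $1\le E_K\{(K+1)/(K-1)\}^{K+1}\le27E_K$.

Define priors $\Pi_\pm$ on independent triples $(S_j,S_j',T_j)$, $j\le k$. The signs $S_j,S_j'$ are independent and uniform, and given them, $T_j\sim\Lambda_{\pm S_jS_j'}$. For $c_*\in\{0,K^2\}$, put
$$M(c_*)=k^{-1}\sum_jS_jS_j'(T_j^{-1}-c_*).$$
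Its mean under $\Pi_\pm$ is $\pm E_K$. If $\mathcal T\subset[K^{-2},1]$, its variance is at most $K^4/k$.

**Lemma 5.** Suppose that, for each $j$ and with all other parameters fixed, the law of one observation is $A+T_jB$. Here $A$ and $B$ are signed measures not depending on $T_j$, with $\|B\|_{\rm TV}\le u/n$ and $u\le1$. Then the two mixture laws of the sample differ in total variation norm by at most $6ku^{K+1}/(K+1)!$.

*Proof.* Change the prior one index at a time. Since $\|A\|_{\rm TV}\le1+u/n$, the coefficient of $T_j^i$ in $(A+T_jB)^{\otimes n}$ has norm at most
$$\binom ni(u/n)^i(1+u/n)^n\le3u^i/i!.$$
Given the signs, the terms with $i\le K$ cancel. Sum over $i>K$ and over $j$. ∎

In each construction below, the mixture distance tends to zero. Moreover, $\tau-\tau_0=\Theta M(c_*)$ for a constant $\tau_0$, where $\Theta$ has a fixed sign and $|\Theta|\ge\vartheta_n$. By Chebyshev's inequality, the two priors put $\tau$ on opposite sides of $\tau_0$, at distance at least $\vartheta_nE_K/2$, with probability tending to one. An estimator with smaller error would distinguish the mixtures. Its maximal probability of an error at least this large is therefore $1/2-o(1)$ or more.

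Choose $y_0,y_1,y'$ with $h_\Delta=h(y_1,y')-h(y_0,y')\ne0$, and let $\bar h$ be the average of these two contrast values. Set $Y=y'$ in the control arm. In the treated arm let $Y\in\{y_0,y_1\}$. If $\mathbb P(Y=y_1\mid X,I_1=1)=1/2+y(X)$, then
$$\tau=\bar h+\frac{h_\Delta}{\bar e}\int eyf. \tag{15}$$

The map $(Z,D)\mapsto(1-Z,1-D)$, with the arguments of $h$ exchanged, preserves monotonicity and exchanges strata $11$ and $00$. A construction for one of these strata therefore covers the other.

Fix a nonzero smooth function $v$ with $0\le v\le1/4$ that vanishes on $\{x_1\le1/2\}$. Below, $\delta$ denotes a new side length, and we place $k\asymp\delta^{-d}$ disjoint cubes of that side in $\{x_1\le1/2\}$. Rescaled copies of a fixed smooth bump on these cubes, with amplitudes $O(\delta^t)$, have a sum with bounded $t$-norm. This verifies Assumption 2 in each case. The constant $c>0$ is small.

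### C.2 Vanishing principal scores

Let $s\in\{11,10\}$, $f=1$ and $\pi_1=1/2$. Take $\delta=n^{-1/(\beta+d)}$, $K=\lceil\ell\rceil$ and $\mathcal T=[K^{-2},1]$. Let $B_j$ be rescaled copies of a nonzero smooth bump with values in $[0,1]$, supported inside the cubes. Define
$$p_1=2v+c\delta^\beta\sum_jT_jB_j,\qquad p_0=v+\frac{c\delta^\beta}{K^2}\sum_jB_j,\qquad y=\frac{c\delta^\gamma}{K^2}\sum_j\frac{S_jS_j'}{T_j}B_j.$$
Give treated units with $D=0$ a fixed outcome. Then $p_0\le p_1$, the function $p_0$ is known, and $\bar e\ge\int v\ge\varepsilon$.

The product $p_1y$ does not involve the $T_j$. The observed law is therefore affine in each $T_j$, with slope of norm at most $\delta^{\beta+d}=1/n$. By Lemma 5, the mixture distance is at most $6k/(K+1)!\to0$.

For a constant-order factor $c_n>0$, direct integration gives
$$\int ey=\begin{cases}c_n\delta^{\beta+\gamma}K^{-4}M(0),&s=11,\\-c_n\delta^{\beta+\gamma}K^{-4}M(K^2),&s=10.\end{cases}$$
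Since $K^4/k\to0$ and $E_K\ge1/27$, equation (15) proves part (b).

### C.3 Rough propensity scores

Fix $\iota>0$ and an integer $K>\max(2,1/\iota)$. Take $\delta=n^{-(1+\iota)/d}$ and $\mathcal T=[1/2,1]$. Choose smooth functions $A_*$ and $B_*\ne0$, supported inside the unit cube and bounded by one. Require both to have integral zero, and $A_*=1$ on the support of $B_*$. Let $A_j,B_j$ be their rescaled copies. For $t\in\{\beta,\gamma\}$, define
$$g=1+\sum_j(T_j-1)A_j,\qquad f=g+c\delta^\alpha\sum_jS_jB_j,\qquad\pi_1=\frac g{2f},\qquad H_t=c\delta^t\sum_j\frac{S_j'}{T_j}B_j.$$
Then $f$ is a density bounded above and below. The function $1/\pi_1=2+2c\delta^\alpha\sum_jS_jB_j/T_j$ has bounded $\alpha$-norm, and hence so does $\pi_1$.

Both $f\pi_1$ and $f\pi_0$ are affine in each $T_j$, and $f\pi_1H_t$ does not involve $T_j$. Also $\int fH_t$ is a positive constant-order multiple of $\delta^{\alpha+t}M(0)$. We use two submodels.

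1. Take $p_1=2/3$, $p_0=1/3$ and $y=H_\gamma$, for both values of $D$. By (15), $\tau=\bar h+h_\Delta\int fH_\gamma$ in every stratum.

2. For $s\in\{10,00\}$, take $p_1=1/2+H_\beta$, $p_0=1/4$ and $y=v$, for both values of $D$. Then $\int eyf$ is a fixed positive constant. The stratum size $\bar e$ is $1/4+\int fH_\beta$ or $1/2-\int fH_\beta$, respectively. Thus $\tau-\tau_0$ equals $\int fH_\beta$ times a factor of fixed sign that is bounded away from zero.

In both submodels the law is affine in $T_j$, with slope of norm at most $\delta^d=n^{-1-\iota}$. Lemma 5 bounds the mixture distance by $Cn^{1-\iota K}\to0$. The separations are of order $\delta^{\alpha+\gamma}$ and $\delta^{\alpha+\beta}$. Since $\iota$ is arbitrary, the inequality in (a) holds for every exponent exceeding $(\alpha+\gamma)/d$ or $(\alpha+\beta)/d$.

Finally, let $t>1/2$ and take all nuisance functions constant. Two values of $y$ separated by a suitable multiple of $n^{-t}$ give values of $\tau$ at least $2n^{-t}$ apart. The Kullback–Leibler divergence between the two samples is $O(n^{1-2t})\to0$. Together with part (b), this proves part (a). ∎
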